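\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\artanh}{artanh}


\begin{document}

\title{Filtering on Enlarged Blocks up to the Optimal Order of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocked particle filters have dimension-free error when the local transition densities of a random field lie in $[\varepsilon,\varepsilon^{-1}]$ and $1-\varepsilon$ is a small enough multiple of $\Delta^{-3}$, where $\Delta$ is the size of a neighbourhood. Bertoli and Bishop (2014) state that, in this regime, enlarging the blocks makes the bias exponentially small at every site. We show that this statement fails for their algorithm. We then give a recursive filter on enlarged blocks that satisfies a stronger bound, and we extend the admissible interaction from order $\Delta^{-3}$ to order $\Delta^{-1}$. Our condition is $\theta:=2(\Delta+1)\log(1/\varepsilon)<1$, and no bounds on the likelihood are needed. The sampling error is at most $\sqrt{2/N}$ for blocks of any size, and the cost is nearly linear in the block size. In particular, the whole joint filter can be approximated at the Monte Carlo rate on every graph, uniformly in time. The condition is optimal up to a factor of two: for $\theta>2$ and large $\Delta$, no polynomial-time algorithm approximates even a one-site marginal to within a certain constant, unless $\mathrm{NP}=\mathrm{RP}$. Both results extend to slowly mixing local dynamics.
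\end{abstract}

\section{Introduction}

The Bayesian filter is the conditional law of a hidden Markov process given noisy measurements of it. Outside a few special models it must be approximated, and particle filters are the standard general method. Their error can be bounded uniformly in time, but the number of particles they need typically grows exponentially with the dimension \cite{bickel}.

For random fields with local dynamics, this growth can be avoided by localising the algorithm, provided that the sites interact weakly enough \cite{rvh,rvh2}. This paper asks how weak the interaction has to be, and answers the question up to a factor of two.

\subsection{Background: The Motivating Papers}

Rebeschini and van Handel \cite{rvh} split the field into blocks and update each block separately. Their error bound has two terms. The bias decays with the distance to the block boundary, and the sampling error is exponential in the block size. The transition densities are assumed to lie in $[\varepsilon,\varepsilon^{-1}]$, and the bias estimate requires $1-\varepsilon=O(\Delta^{-3})$. In \cite{rvh2} the same authors allow each site to depend strongly on its own past. Blocking has since been applied to smoothing \cite{finke}, parameter learning \cite{ningionides} and likelihood estimation \cite{ning}. To our knowledge, no earlier filtering guarantee for this class of models reaches $1-\varepsilon$ of order $\Delta^{-1}$.

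Bertoli and Bishop \cite{bb} address the bias at block boundaries. They enlarge each block for the update and shrink it again afterwards. Their main theorem is the bound of \cite{rvh} with the enlarged blocks in place of the original ones, under a restriction on $\varepsilon$ of the same kind. Its proof is not included in \cite{bb}.

\subsection{Contribution}

We retain the enlarged blocks, but we never shrink them, and we replace importance weighting inside a block by Gibbs moves on a short time window. For this filter we prove a bias and variance bound under the condition $\varepsilon>e^{-1/(2\Delta+2)}$ (Theorem~\ref{thm:main}). On the square lattice with nearest-neighbour interaction, \cite{rvh,bb} need $\varepsilon>0.9997$, whereas $\varepsilon\ge0.921$ is enough here. Our sampling error does not depend on the block size, and no constant depends on the likelihood. We also prove that the order $\Delta^{-1}$ cannot be improved by any efficient algorithm (Theorem~\ref{thm:hard}).

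The new range cannot be reached by sharpening the constants in the Dobrushin comparison argument of \cite{rvh}. It contains models in which arbitrarily distant observations have a non-vanishing effect on a given site (Proposition~\ref{prop:tree}). We therefore control correlations in $L^2$, and not uniformly over boundary conditions.

Several ingredients come from earlier work. Markov chain moves on the recent part of a trajectory are used for filtering in \cite{gilks,marthi,polson}. Our key estimate selects random factors of the posterior and reveals their variables. This is a coupling of Edwards--Sokal type \cite{es}. A closely related construction appears in \cite{edge}, and the same selection rule appears in \cite{exact}. We analyse it as a localisation scheme \cite{ce}, with a trickle-down argument in the spirit of \cite{akv,cccyz}. The passage from variance to entropy follows the idea of entropic independence \cite{ajkpv}, and sparse random blocks are used as in \cite{clv}. For static spin systems, Guo and Pan \cite{guopan} obtain a sharp entropy factorisation for \emph{pairwise} interactions of total oscillation below $2$ per site. For many-body interactions such as ours, the zero-free region of Barvinok \cite{barvinok} corresponds to the order $\Delta^{-3/2}$.

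\section{Problem Setup and Earlier Blocked Filters}

The model is that of \cite{rvh,bb}. Let $G=(V,E)$ be a finite graph with distance $d$, fix an integer $r\ge1$, and put
\[
N(v):=\{w\in V: d(v,w)\le r\},\qquad \Delta:=\max_{v\in V}|N(v)|.
\]
The signal $(X_n)_{n\ge0}$ is a Markov chain on a product $\mathbb X=\prod_v\mathbb X^v$ of Polish spaces, started at an arbitrary point $X_0=\sigma$. The observations $Y_n$ take values in $\mathbb Y=\prod_v\mathbb Y^v$. With respect to product measures $\bigotimes_v\psi^v$ and $\bigotimes_v\varphi^v$, the transition and observation densities are
\[
p(x,z)=\prod_{v\in V}p^v(x,z^v),\qquad g(x,y)=\prod_{v\in V}g^v(x^v,y^v),
\]
where $p^v(x,z^v)$ depends on $x$ only through $x^{N(v)}$. The filter is $\pi_n:=\mathbf P[X_n\in\cdot\mid Y_1,\dots,Y_n]$.

\begin{assumption}\label{ass}
There are $0<\varepsilon<1$, $0<\delta\le1$ and measurable functions $q^v:\mathbb X^v\times\mathbb X^v\to[\delta,\delta^{-1}]$ such that
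\[
\varepsilon\, q^v(x^v,z^v)\le p^v(x,z^v)\le\varepsilon^{-1}q^v(x^v,z^v)\qquad\text{for all }v\in V,\ x,z\in\mathbb X .
\]
\end{assumption}

The case $\delta=1$ is the setting of \cite{rvh,bb}, and the case $\delta<1$ is that of \cite{rvh2}. We measure the interaction by
\begin{equation}\label{eq:theta}
\theta:=\frac{2(\Delta+1)\log(1/\varepsilon)}{\delta^2}.
\end{equation}

The observation sequence is fixed throughout. We require only that $0<\int g^v(z,Y_t^v)\,\psi^v(dz)<\infty$ for all $t$ and $v$. This holds almost surely under the model, since Assumption~\ref{ass} makes $\psi^v$ a finite measure. We can then define probability measures
\[
\nu_t^v(dz)\propto g^v(z,Y_t^v)\,\psi^v(dz).
\]

\begin{definition}
For random probability measures $\mu,\mu'$ and $I\subseteq V$, let
\[
\tn{\mu-\mu'}_I:=\sup_f\,\E\big[|\mu(f)-\mu'(f)|^2\big]^{1/2},
\]
where $f$ ranges over measurable functions of $x^I$ with $|f|\le1$ and the expectation is over the randomness of the algorithm. For non-random measures we write $\|\mu-\mu'\|_I$. The subscript is dropped when all coordinates are allowed.
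\end{definition}

For $W\subseteq V$ let $\partial W:=\{v\in W:N(v)\not\subseteq W\}$, with the convention $d(I,\emptyset)=\infty$. For an integer $\ell\ge0$ let
\[
B_\ell(I):=\{v\in V:d(v,I)\le2r\ell\}.
\]
Finally, fix a partition $\mathcal K$ of $V$ and an integer $b\ge0$. The enlargement of $K\in\mathcal K$ is $\overline K:=\{v:d(v,K)\le b\}$.

\subsection{Blocked Particle Filter}

The filter of \cite{rvh} draws $N$ samples from the predicted law, replaces their empirical measure by the product of its marginals on the blocks, and applies Bayes' rule.

\begin{theorem}[{\cite[Theorem 2.1]{rvh}}]\label{thm:rvh}
Let $\Delta_{\mathcal K}$ be the largest number of blocks within distance $r$ of a block. There is $\varepsilon_0<1$, depending only on $\Delta$ and $\Delta_{\mathcal K}$, with the following property. If Assumption~\ref{ass} holds with $\delta=1$ and $\varepsilon>\varepsilon_0$, and $\kappa\le g^v\le\kappa^{-1}$ for some $\kappa>0$, then for all $n$ and $I\subseteq K\in\mathcal K$,
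\[
\tn{\pi_n-\hat\pi_n^{\rm block}}_I\le\alpha|I|\Big[e^{-\beta_1d(I,\partial K)}+\frac{e^{\beta_2\max_{K'}|K'|}}{\sqrt N}\Big].
\]
The constants $\alpha,\beta_1,\beta_2>0$ depend only on $\varepsilon,\kappa,r,\Delta,\Delta_{\mathcal K}$.
\end{theorem}

In both \cite{rvh} and \cite{bb}, the bias estimate is stated under the condition
\begin{equation}\label{eq:old}
1-\varepsilon^{2\Delta}<\frac1{18\Delta^2}.
\end{equation}

\subsection{Enlarged Blocked Particle Filter}

The filter of \cite{bb} applies Bayes' rule to the marginal of the empirical measure on each $\overline K$. It then restricts the result to $K$ and takes the product over $K\in\mathcal K$. Theorem~3 of \cite{bb} asserts that, for $\varepsilon$ close enough to $1$,
\begin{equation}\label{eq:claim}
\tn{\pi_n-\hat\pi_n^{\rm enl}}_I\le\alpha\Big[e^{-\beta_1d(I,\partial\overline K)}+\frac{e^{\beta_2\max_{K'}|\overline{K'}|}}{\sqrt N}\Big].
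\end{equation}
The constants depend on $\varepsilon,\kappa,r,\Delta$ and on the number of blocks near a block or an enlarged block. However, taking the product over $\mathcal K$ discards correlations at every step, and enlargement does not restore them.

\begin{proposition}\label{prop:false}
Let $0<a\le1/4$. For every $b$ there is a model with $r=1$, $\Delta=3$, two blocks, $g^v\equiv1$ and $|p^v-1|\le2a$, and a site $v$ in a block $K$ with $d(v,\partial\overline K)=b$, such that
\[
\tn{\pi_3-\hat\pi_3^{\rm enl}}_{\{v\}}\ge a^3-2/\sqrt N .
\]
\end{proposition}

Fixing a small $a$ and letting first $N$ and then $b$ tend to infinity shows that \eqref{eq:claim} is false. A bound of this form therefore needs a different algorithm.

\section{Enlarged Blocked Filtering with Window Moves}

Assume $\theta<1$. The following constants are used throughout:
\[
\eta:=2\log\frac1\varepsilon,\qquad c:=2\log\frac1{\varepsilon\delta},\qquad C:=\frac1{\delta^2(1-\theta)},
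\]
\[
\lambda:=\frac{1-\delta^2}{1+\delta^2},\qquad \rho:=\lambda+(1-\lambda)\theta<1,\qquad \zeta:=\frac{\delta^4}{24\Delta(\Delta+1)} .
\]

Each enlarged block $W=\overline K$ is treated as a model in its own right, with the coordinates outside $W$ held at $\sigma$ at all times. Let $\tilde\pi_n^W$ be the exact filter of this model. Given the state $x_s$ at time $s$, the posterior law of its path up to time $n$ is
\[
\Gamma_{s,n}^{x_s}(dx_{s+1},\dots,dx_n)\propto\prod_{t=s+1}^n\prod_{v\in W}p^v(x_{t-1},x_t^v)\,\nu_t^v(dx_t^v).
\]

The block carries $N$ independent particles. A particle is a path on $W$ that starts at $x_0=\sigma$. There are two integer parameters, a lag $L\ge1$ and a number of moves $M\ge1$. At time $n\ge1$, put $s=\max(n-L,0)$ and update each particle as follows.
\begin{enumerate}
\item \emph{Extension.} Draw $x_n^v\sim\nu_n^v$ independently for $v\in W$. Discard the states at times before $s$.
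\item \emph{Moves.} Repeat the following $M$ times. Form a set $R$ by including each point of $\{s+1,\dots,n\}\times W$ independently with probability $\zeta$. Redraw the coordinates in $R$ from their conditional law under $\Gamma_{s,n}^{x_s}$ given the other coordinates.
\end{enumerate}
Write $x_n^K(k)$ for the restriction to $K$ of the current state of the $k$th particle of $\overline K$. The output is
\[
\hat\pi_n:=\bigotimes_{K\in\mathcal K}\frac1N\sum_{k=1}^N\delta_{x_n^K(k)} .
\]
Unlike in \cite{bb}, this product is not fed back into the recursion. We take $L$ and $M$ to be the smallest positive integers with
\begin{equation}\label{eq:tuning}
2c\sqrt{CN|W|}\,\rho^{L-1}\le1,\qquad M\ge\zeta^{-C}\log\big(1+8cN|W|\big).
\end{equation}

A move can be carried out exactly. For $j=(t,v)$ write
\begin{equation}\label{eq:split}
p^v(x_{t-1},x_t^v)=\varepsilon\,q^v(x_{t-1}^v,x_t^v)\,e^{\phi_j(x)},\qquad0\le\phi_j\le\eta .
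\end{equation}
Both factors depend only on the coordinates in the \emph{scope}
\[
S_j:=\{(t,v)\}\cup\big(\{t-1\}\times N(v)\big).
\]
Each space-time point lies in at most $\Delta+1$ scopes. Call two points adjacent if they share a scope. The connected components of $R$ are conditionally independent, and we sample each component $A$ by rejection. We propose from $\bigotimes_{(t,v)\in A}\nu_t^v$, and accept with probability equal to the product of those factors $\delta q^v$ and $e^{\phi_j-\eta}$ of the window that involve $A$.

In statements about cost, a draw from $\nu_t^v$ or an evaluation of $p^v$ or $q^v$ counts as one operation.

\section{Main Results and Discussion}

For $I\subseteq K$ we split the error into a bias and a variance term:
\[
\tn{\pi_n-\hat\pi_n}_I\le\|\pi_n-\tilde\pi_n^{\overline K}\|_I+\tn{\tilde\pi_n^{\overline K}-\hat\pi_n}_I .
\]
We give the combined bound first.

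\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumption~\ref{ass} holds with $\theta<1$. For every $n\ge0$, $\sigma\in\mathbb X$, $K\in\mathcal K$, $I\subseteq K$ and every integer $\ell\ge0$ with $2r\ell<d(I,\partial\overline K)$,
\[
\tn{\pi_n-\hat\pi_n}_I\le\alpha\sqrt{(\ell+1)|B_\ell(I)|}\;\theta^\ell+\sqrt{\frac2N}.
\]
The first term is absent if $\overline K=V$. The expected cost of one time step for the block $K$ is at most $\alpha'N|\overline K|\log^2(2N|\overline K|)$. The constants $\alpha,\alpha'$ depend only on $\varepsilon$, $\delta$ and $\Delta$.
\end{theorem}

This follows at once from the next two theorems and \eqref{eq:tuning}.

\begin{theorem}[Bounding the bias]\label{thm:bias}
Suppose that Assumption~\ref{ass} holds with $\theta<1$. If $I\subseteq W\subseteq V$ and $2r\ell<d(I,\partial W)$, then for all $n$,
\[
\|\pi_n-\tilde\pi_n^W\|_I\le\alpha\sqrt{(\ell+1)|B_\ell(I)|}\;\theta^\ell,\qquad
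\alpha:=(\Delta+2)\,c\,\sqrt{C\Big\lceil\frac{\log\theta}{\log\rho}\Big\rceil}.
\]
\end{theorem}

When $\delta=1$ we have $\rho=\theta$ and $\alpha\le\frac32\theta/\sqrt{1-\theta}$.

\begin{theorem}[Bounding the variance]\label{thm:var}
Suppose that Assumption~\ref{ass} holds with $\theta<1$, and let $W=\overline K$. For any $L,M\ge1$ and all $n$, the law $\chi_n$ of the state $x_n$ of a particle at the end of step $n$ satisfies
\[
\|\chi_n-\tilde\pi_n^W\|\le c\sqrt{C|W|}\,\rho^{L-1}+\Big(\frac{2c|W|}{\exp(M\zeta^C)-1}\Big)^{1/2}.
\]
One step of one particle has expected cost $O(ML|W|)$, with an absolute constant. Under \eqref{eq:tuning} we have $\tn{\tilde\pi_n^W-\hat\pi_n}_K\le\sqrt{2/N}$.
\end{theorem}

\subsection{How to Use the Filter}

Large blocks no longer increase the variance, so it is possible to use a single block.

\begin{corollary}\label{cor:global}
Suppose that Assumption~\ref{ass} holds with $\theta<1$, and take $\mathcal K=\{V\}$. On every graph,
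\[
\sup_{n\ge0}\,\tn{\pi_n-\hat\pi_n}\le\sqrt{2/N},
\]
at an expected cost of at most $\alpha'N|V|\log^2(2N|V|)$ per time step.
\end{corollary}

The test functions here may depend on all the coordinates, whereas Theorem~\ref{thm:rvh} is informative only for small sets $I$. Smaller blocks are useful when only local marginals are wanted. They can be run without any communication between them, and their cost per site does not depend on $|V|$.

\subsection{Spatial Homogeneity}

\begin{corollary}\label{cor:local}
Suppose that Assumption~\ref{ass} holds, and that $|B_\ell(\{v\})|\le\gamma_0\gamma_1^\ell$ for all $v$ and $\ell$, where $\gamma_1\ge1$ and $\theta^2\gamma_1<1$. Then for all $n$ and $I\subseteq K\in\mathcal K$,
\[
\tn{\pi_n-\hat\pi_n}_I\le\alpha''\sqrt{|I|}\,e^{-\beta d(I,\partial\overline K)}+\sqrt{2/N}\le\alpha''\sqrt{|I|}\,e^{-\beta(b-r)}+\sqrt{2/N},
\]
where $\alpha'',\beta>0$ depend only on $\varepsilon,\delta,\Delta,r,\gamma_0,\gamma_1$.
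\end{corollary}

\begin{proof}
Use $|B_\ell(I)|\le|I|\gamma_0\gamma_1^\ell$ and take the largest admissible $\ell$ in Theorem~\ref{thm:main}. If $d(I,\partial\overline K)=0$, use the trivial bound $2$. The second inequality holds because $d(K,\partial\overline K)>b-r$.
\end{proof}

On any graph we may take $\gamma_0=1$ and $\gamma_1=\Delta^2$, so the condition $\theta\Delta<1$ suffices. For $\delta=1$, condition \eqref{eq:old} gives $\theta\le2/(17\Delta^2)$. Thus the spatially homogeneous bound sought in \cite{bb} holds for our filter throughout the range considered there, with $\beta_2=0$ and a factor $\sqrt{|I|}$ in the bias.

On subgraphs of $\mathbb Z^k$ any $\gamma_1>1$ is allowed, so the corollary covers all $\theta<1$. With one-site blocks and $b$ a suitable multiple of $\log N$, the error is then $O(N^{-1/2})$ at every site. The cost per site and time step is $O(N\log^{k+2}N)$.

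\subsection{Discussion on the Interaction Threshold}

The condition $\theta<1$ is optimal up to a factor of two, for every value of $\delta$.

\begin{theorem}[Optimality]\label{thm:hard}
Fix $0<\delta\le1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\Delta\ge4$ and $\varepsilon^2<(\Delta-3)/(\Delta-1)$.
\item[(ii)] $\theta>2$ is fixed, $\Delta$ is sufficiently large in terms of $\theta$ and $\delta$, and $\varepsilon$ is given by \eqref{eq:theta}.
\end{enumerate}
Then there are $\xi>0$ and a finite list of local densities $p^v,g^v$, with binary states, satisfying Assumption~\ref{ass} and $0<g^v<2$, such that the following task has no randomised polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. The input is a model built from the list with $\max_v|N(v)|\le\Delta$, observations $Y_1,\dots,Y_n$, and a site $v$. The output is an estimate of the mean $\pi_n(x^v)$ with root mean square error at most $\xi$.
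\end{theorem}

Well inside the range $\theta<1$, methods that use only nearby observations already fail.

\begin{proposition}\label{prop:tree}
Let $\Delta\ge19$ be odd. For every $b$ there is a model on a tree with $\delta=1$, $1-\varepsilon\le9(\Delta-2)^{-3/2}$ and $\frac12\le g^v\le\frac32$, together with a site $o$ and two observation sequences that agree within distance $b$ of $o$, for which the two values of $\pi_2(x^o)$ differ by at least $36/\Delta^2$.
\end{proposition}

These models have $\theta=O(\Delta^{-1/2})$, so Corollary~\ref{cor:global} applies to them for large $\Delta$. They also show that the volume factor in Theorem~\ref{thm:bias} cannot simply be dropped.

Three limitations should be noted.
\begin{itemize}
\item The filters of \cite{rvh,bb} only simulate the dynamics, while ours evaluates $p^v$ and $q^v$ and samples from $\nu_t^v$. If $\kappa\le g^v\le\kappa^{-1}$, such a sample can be obtained by rejection from the local transition kernel, in at most $(\varepsilon\delta\kappa)^{-2}$ trials on average.
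\item The factor $\zeta^{-C}$ in the cost is polynomial in $\Delta$ for fixed $\theta$ and $\delta$. It is large, and it diverges as $\theta\to1$ or $\delta\to0$.
\item Theorem~\ref{thm:hard} concerns guarantees that hold for every observation sequence, as those of \cite{rvh,bb} and Theorem~\ref{thm:main} do. It says nothing about typical observations.
\end{itemize}

\subsection{Proof Strategy}

The central step is Lemma~\ref{lem:key}. It writes the posterior on a space-time box as a mixture of laws under which different sites evolve independently. The mixing variable explains at most a fraction $\theta$ of the variance of any function. What matters in this estimate is the number of scopes that contain a point. The size of a scope plays no role, and this is why the order $\Delta^{-1}$ is reached. The remaining steps are as follows.
\begin{enumerate}
\item The mixture bounds the correlation between consecutive time layers, and between consecutive shells in space. This controls the influence of boundary conditions and gives Theorem~\ref{thm:bias}.
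\item The mixture also bounds the variance of sums of one-point functions, uniformly over one-point reweightings. This makes each move contract relative entropy and gives Theorem~\ref{thm:var}.
\item For Theorem~\ref{thm:hard}, the observations are chosen so that the posterior encodes an antiferromagnetic Ising model.
\end{enumerate}

\section{Proofs}

Test functions are bounded and measurable. In Sections~\ref{sec:mix}--\ref{sec:var}, Assumption~\ref{ass} holds with $\theta<1$.

\subsection{A Mixture Representation}\label{sec:mix}

Fix a box $Q=\{s+1,\dots,n\}\times B$ with $B\subseteq V$. Its \emph{columns} are the sets $\{s+1,\dots,n\}\times\{v\}$. Let $\mathcal N$ be the class of probability measures
\[
\nu(dx)\propto\prod_{v\in B}\prod_{t=s+2}^nq^v(x_{t-1}^v,x_t^v)\prod_{i\in Q}\omega_i(dx^i),
\]
where the $\omega_i$ are arbitrary probability measures. Under such a measure the columns are independent Markov chains. Let $\mathcal G$ be the class of probability measures $\mu\propto e^H\nu$ with $\nu\in\mathcal N$ and $H=\sum_j\phi_j$. Here $j$ ranges over $\{s+1,\dots,n\}\times V$, and $\phi_j$ is now any measurable function of $x^{S_j\cap Q}$ with values in $[0,\eta]$.

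Both classes are closed under conditioning on a set of coordinates, which replaces some $\omega_i$ by point masses. They are also closed under reweighting by bounded positive functions of one coordinate. By \eqref{eq:split}, the window laws $\Gamma^{x_s}_{s,n}$ belong to $\mathcal G$ with $B=W$.

Two functions are \emph{separated in time} if, for some $t$, one depends only on times up to $t$ and the other only on later times. They are \emph{separated in space} if they depend on disjoint sets of columns. A family of functions $(f_j)$ has \emph{overlap} $m$ if each $f_j$ depends only on a set $A_j\subseteq Q$ that meets every column in a possibly empty interval, and every point lies in at most $m$ of the $A_j$. Functions of the scopes have overlap $\Delta+1$. Functions of distinct single points have overlap $1$.

\begin{lemma}\label{lem:base}
Under any $\nu\in\mathcal N$:
\begin{enumerate}
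\item[(a)] functions separated in time have correlation at most $\lambda$ in absolute value;
\item[(b)] $\Var(\sum_jf_j)\le m\delta^{-2}\sum_j\Var f_j$ for every family with overlap $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that there is one column. The law of $(x_t,x_{t+1})$ has density proportional to $q^v$ with respect to some product probability measure $\omega$. Let $f(x_t)$ and $h(x_{t+1})$ have variance $1$ and covariance $u$ under $\nu$. Since $\Var F=\min_a\E(F-a)^2$, bounds on a density give the same bounds on ratios of variances. As $\Var_\omega(f+h)=\Var_\omega(f-h)$, we obtain
\[
2(1+u)=\Var_\nu(f+h)\le\delta^{-2}\Var_\nu(f-h)=2\delta^{-2}(1-u).
\]
Hence $u\le\lambda$, which is the classical Birkhoff--Hopf bound. Part (a) follows by the Markov property.

For (b), let $f_j$ be centred and depend on the times in $[a_j,b_j]$. Let $E_t$ denote conditional expectation given the times up to $t$, and put $D_t=E_t-E_{t-1}$. Then $D_tf_j=0$ for $t>b_j$. Iterating (a) gives $\|E_{a_j-k}f_j\|_2\le\lambda^k\|f_j\|_2$.

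Put $w_{jt}=\lambda^{\max(a_j-t,0)}$ for $t\le b_j$, with $0^0=1$, and $w_{jt}=0$ for $t>b_j$. If $w_{jt}=0$ then $D_tf_j=0$, and we omit such terms. The overlap condition gives $\sum_jw_{jt}\le m/(1-\lambda)$. By Cauchy--Schwarz,
\[
\Var\Big(\sum_jf_j\Big)=\sum_t\Big\|\sum_jD_tf_j\Big\|_2^2\le\frac m{1-\lambda}\sum_j\sum_t\frac{\|D_tf_j\|_2^2}{w_{jt}} .
\]
If $\lambda=0$, the inner sum is $\|f_j\|_2^2$. Otherwise, summation by parts shows that it equals
\[
\|f_j\|_2^2+\sum_{k\ge1}(1-\lambda)\lambda^{-k}\|E_{a_j-k}f_j\|_2^2\le(1+\lambda)\|f_j\|_2^2 .
\]
Since $(1+\lambda)/(1-\lambda)=\delta^{-2}$, this proves (b) for one column.

In general, reveal the columns one at a time, and let $D^v$ be the martingale difference operator for column $v$. Given the earlier columns, $D^vf$ is a centred function of column $v$. By independence it involves only those points of the column on which $f$ depends. Apply the one-column results conditionally to each term of
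\[
\Cov(f,h)=\sum_v\E[D^vf\,D^vh],\qquad\Var\Big(\sum_jf_j\Big)=\sum_v\E\Big[\Big(\sum_jD^vf_j\Big)^2\Big].
\]
Summing over $v$, with Cauchy--Schwarz in the first case, completes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
Let $X\sim\mu\in\mathcal G$. There is a random variable $Z$ such that the law of $X$ given $Z$ belongs to $\mathcal N$, and
\[
\Var\big(\E[f(X)\mid Z]\big)\le\theta\Var f(X)\qquad\text{for every }f .
\]
\end{lemma}

\begin{proof}
Fix the functions $\phi_j$ that define $\mu$, and write $S_j$ for $S_j\cap Q$. For $\nu\in\mathcal N$ and $u\in[0,1]$ let $\nu^u\propto e^{uH}\nu$. Let $A(u)$ be the least nonnegative constant such that
\[
\Var_{\nu^u}\Big(\sum_jf_j\Big)\le A(u)\sum_j\Var_{\nu^u}f_j
\]
for \emph{all} $\nu\in\mathcal N$ and all functions $f_j$ of $x^{S_j}$. It is at most the number of indices $j$. It is continuous in $u$, because $|\log(d\nu^u/d\nu^{u'})|\le|u-u'|\sup H$.

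For any $f$, the functions $f_j=\nu^u(f\mid x^{S_j})$ satisfy $\sum_j\Var f_j=\Cov(f,\sum_jf_j)$ under $\nu^u$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:dual}
\sum_j\Var_{\nu^u}\big(\nu^u(f\mid x^{S_j})\big)\le A(u)\Var_{\nu^u}f .
\end{equation}

\emph{Step 1: revealing random scopes.} Fix $\nu\in\mathcal N$ and $\tau\in[0,1]$, and let $X\sim\nu^\tau$. For $0\le u\le\tau$, let $J_u$ be a random set which, given $X$, contains each $j$ independently with probability $1-e^{-u\phi_j(X)}$. Thus
\[
P_u(J,x):=\mathbf P[J_u=J\mid X=x]=e^{-uH(x)}\prod_{j\in J}\big(e^{u\phi_j(x)}-1\big).
\]
Put $U(J)=\bigcup_{j\in J}S_j$ and $Z_u=(J_u,X^{U(J_u)})$. The product over $J$ depends only on $x^{U(J)}$. Hence the law of $X$ given $Z_u=(J,x^{U(J)})$ is $\nu^{\tau-u}(\cdot\mid x^{U(J)})$. This law equals $(\nu')^{\tau-u}$, where $\nu'=\nu(\cdot\mid x^{U(J)})\in\mathcal N$.

\emph{Step 2: the loss of variance.} Let $f_{J,u}=\nu^{\tau-u}(f\mid x^{U(J)})$, which is smooth in $u$ with bounded derivatives. Define
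\[
\mathcal V(u):=\E\big[\Var(f\mid Z_u)\big]=\sum_J\E\big[P_u(J,X)(f-f_{J,u})^2\big].
\]
The formula for $P_u$ shows that
\begin{equation}\label{eq:orth}
\E\big[P_u(J,X)\,h\,(f-f_{J',u})\big]=0\qquad\text{if }J\subseteq J'\text{ and }h\text{ depends only on }x^{U(J')} .
\end{equation}
In addition, for any numbers $(a_J)$,
\[
\sum_Ja_J\,\partial_uP_u(J,x)=\sum_JP_u(J,x)\sum_{j\notin J}\phi_j(x)\big(a_{J\cup\{j\}}-a_J\big).
\]
Now differentiate $\mathcal V$. The terms containing $\partial_uf_{J,u}$ vanish by \eqref{eq:orth} with $J'=J$. Using \eqref{eq:orth} with $J'=J\cup\{j\}$ in the other terms, we find
\begin{align*}
-\mathcal V'(u)&=\sum_J\sum_{j\notin J}\E\Big[P_u(J,X)\,\phi_j\,\big\{(f-f_{J,u})^2-(f-f_{J\cup\{j\},u})^2\big\}\Big]\\
&=\sum_J\sum_{j\notin J}\E\Big[P_u(J,X)\,\phi_j\,(f_{J\cup\{j\},u}-f_{J,u})^2\Big]\le\eta A(\tau-u)\,\mathcal V(u).
\end{align*}
The last step uses $\phi_j\le\eta$, and then \eqref{eq:dual} for the conditional laws $(\nu')^{\tau-u}$. Integrating over $u$ gives
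\begin{equation}\label{eq:keep}
\E\big[\Var(f\mid Z_\tau)\big]\ge y(\tau)\Var_{\nu^\tau}f,\qquad y(\tau):=\exp\Big(-\eta\int_0^\tau A(u)\,du\Big).
\end{equation}

\emph{Step 3: bounding $A$.} Given $Z_\tau$, the law of $X$ belongs to $\mathcal N$. Apply \eqref{eq:keep} to $f=\sum_jf_j$, where $f_j$ depends on $x^{S_j}$. By Lemma~\ref{lem:base}(b) and the law of total variance,
\[
y(\tau)\Var_{\nu^\tau}\Big(\sum_jf_j\Big)\le\frac{\Delta+1}{\delta^2}\sum_j\E\big[\Var(f_j\mid Z_\tau)\big]\le\frac\theta\eta\sum_j\Var_{\nu^\tau}f_j .
\]
This holds for every $\nu\in\mathcal N$, so $-y'(\tau)=\eta A(\tau)y(\tau)\le\theta$. Since $y(0)=1$, we get $y(1)\ge1-\theta$. The lemma follows from \eqref{eq:keep} with $\tau=1$ and $Z=Z_1$.
\end{proof}

\begin{lemma}\label{lem:cor}
Under any $\mu\in\mathcal G$:
\begin{enumerate}
\item[(a)] $\Var(\sum_jf_j)\le mC\sum_j\Var f_j$ for every family with overlap $m$;
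\item[(b)] functions separated in space have correlation at most $\theta$ in absolute value;
\item[(c)] functions separated in time have correlation at most $\rho$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:key}. For (a), combine $(1-\theta)\Var f\le\E\Var(f\mid Z)$ with Lemma~\ref{lem:base}(b) and $\E\Var(f_j\mid Z)\le\Var f_j$.

Next let $f,h$ have variance $1$, and let $a,a'\le\theta$ be the variances of $\E[f\mid Z]$ and $\E[h\mid Z]$. Then
\[
|\Cov(f,h)|\le\E|\Cov(f,h\mid Z)|+\sqrt{aa'} .
\]
In case (b) the first term is zero. In case (c) it is at most $\lambda\sqrt{(1-a)(1-a')}$, by Lemma~\ref{lem:base}(a). By Cauchy--Schwarz the sum is then at most $\sqrt{(\lambda(1-a)+a)(\lambda(1-a')+a')}\le\rho$.
\end{proof}

\subsection{The Bias}

Let $Q=\{s+1,\dots,n\}\times B$ with $B\subseteq W\subseteq V$. A \emph{boundary condition} $z$ assigns values to the points of $\{s,\dots,n\}\times V$ outside $Q$. Define
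\[
\Gamma_{Q,W}^z(dx^Q)\propto\prod_{t=s+1}^n\prod_{v\in W}p^v(x_{t-1},x_t^v)\prod_{(t,v)\in Q}\nu_t^v(dx_t^v),\qquad\text{with }x=z\text{ outside }Q .
\]

\begin{lemma}\label{lem:bdry}
Let $z,z'$ be boundary conditions.
\begin{enumerate}
\item[(a)] If they differ only at time $s$, then the marginals of $\Gamma_{Q,W}^z$ and $\Gamma_{Q,W}^{z'}$ on $\{n\}\times B$ are within $c\sqrt{C|B|}\,\rho^{n-s-1}$ of each other in $\|\cdot\|$.
\item[(b)] If they agree at time $s$ and $B=B_\ell(I)$, then the marginals on $\{n\}\times I$ are within $(\Delta+1)c\sqrt{C|Q|}\,\theta^\ell$ of each other.
\end{enumerate}
\end{lemma}

\begin{proof}
For each transition factor $j$ whose scope meets $Q$, let $f_j(x^Q)$ be the change in its logarithm when $z$ is replaced by $z'$. Then $|f_j|\le c$. Put $F=\sum_jf_j$ and $\mu_u\propto e^{uF}\Gamma_{Q,W}^z$ for $u\in[0,1]$. Then $\mu_1=\Gamma_{Q,W}^{z'}$, and
\[
\mu_1(f)-\mu_0(f)=\int_0^1\Cov_{\mu_u}(f,F)\,du .
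\]
Each $\mu_u$ belongs to $\mathcal G$. Indeed, its functions $\phi_j$ are convex combinations of those at the two endpoints. A factor $q^v$ that involves the boundary is either constant or a function of one point of $Q$.

In case (a), $F$ is a sum of one-point functions at time $s+1$. Lemma~\ref{lem:cor}(a) gives $\Var F\le C|B|c^2$. The time layers form a Markov chain under $\mu_u$. By Lemma~\ref{lem:cor}(c), each step of this chain contracts the $L^2$ norm of centred functions by the factor $\rho$. Hence $|\Cov(f,F)|\le\rho^{n-s-1}\sqrt{\Var F}$ whenever $|f|\le1$ depends only on time $n$.

In case (b), at most $(\Delta+1)|Q|$ scopes meet $Q$. Lemma~\ref{lem:cor}(a) gives $\Var F\le(\Delta+1)^2C|Q|c^2$. Group the columns into shells $T_0=I$ and $T_k=B_k(I)\setminus B_{k-1}(I)$ for $1\le k\le\ell$. A scope has spatial diameter at most $2r$, so its intersection with $Q$ lies in two consecutive shells. The shells therefore form a Markov chain under $\mu_u$. If $f_j$ is not identically zero, then $S_j$ meets a column outside $B_\ell(I)$. Thus $F$ depends only on the shell $T_\ell$. By Lemma~\ref{lem:cor}(b), $|\Cov(f,F)|\le\theta^\ell\sqrt{\Var F}$ whenever $|f|\le1$ depends only on $T_0$.
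\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We may assume $n\ge1$. Put
\[
k=\lceil\log\theta/\log\rho\rceil,\qquad s=\max(n-k\ell-1,0),\qquad B=B_\ell(I),\qquad Q=\{s+1,\dots,n\}\times B .
\]
A path that leaves $W$ passes through $\partial W$, so $B\subseteq W\setminus\partial W$. Hence $N(v)\cap B=\emptyset$ for $v\notin W$, and $\Gamma_{Q,W}^z=\Gamma_{Q,V}^z$ for every $z$.

Condition the posterior path law of each of the two models on the coordinates outside $Q$. This shows that the marginals of $\pi_n$ and $\tilde\pi_n^W$ on $I$ are both mixtures of the marginals of $\Gamma_{Q,V}^z$ on $\{n\}\times I$. It therefore suffices to compare two boundary conditions.

First change the values at time $s$. If $s=0$, both equal $\sigma$ and there is nothing to change. Otherwise, Lemma~\ref{lem:bdry}(a) bounds the effect by $c\sqrt{C|B|}\rho^{k\ell}\le c\sqrt{C|B|}\theta^\ell$. Then change the remaining values, and apply Lemma~\ref{lem:bdry}(b) with $|Q|\le k(\ell+1)|B|$. The sum of the two bounds is at most $\alpha\sqrt{(\ell+1)|B|}\,\theta^\ell$.
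\end{proof}

\subsection{The Variance}\label{sec:var}

We write $D(\cdot\mid\cdot)$ for relative entropy, and $\chi^P$ for the marginal of $\chi$ on a set of points $P$.

\begin{lemma}\label{lem:ent}
Let $\mu\in\mathcal G$. Let $\mathsf M$ be the Markov kernel that selects each point of $Q$ independently with probability $\zeta$ and redraws the selected coordinates from their conditional law under $\mu$. If $D(\chi\mid\mu)<\infty$, then
\[
D(\chi\mathsf M\mid\mu)\le(1-\zeta^C)\,D(\chi\mid\mu).
\]
\end{lemma}

\begin{proof}
For $i\in Q$, let $F_i$ be a positive function of $x^i$ with bounded logarithm and $\mu(F_i)=1$. For $u\in[0,1]$ put
\[
\Phi(u)=\log\mu\Big(\prod_i\big(1+u(F_i-1)\big)^{1/C}\Big),\qquad h_i=\frac{F_i-1}{1+u(F_i-1)} .
\]
Let $\mu_u$ be the measure $\mu$ reweighted by the product in this formula. It belongs to $\mathcal G$, so Lemma~\ref{lem:cor}(a) gives
\[
\Phi''(u)=C^{-2}\Var_{\mu_u}\Big(\sum_ih_i\Big)-C^{-1}\sum_i\mu_u(h_i^2)\le0 .
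\]
As $\Phi(0)=\Phi'(0)=0$, we have $\Phi(1)\le0$. The variational formula for relative entropy now gives $C^{-1}\sum_i\chi(\log F_i)\le D(\chi\mid\mu)$. Taking the supremum over the $F_i$ yields
\begin{equation}\label{eq:ei}
\sum_{i\in Q}D(\chi^{\{i\}}\mid\mu^{\{i\}})\le C\,D(\chi\mid\mu).
\end{equation}

Write $\mathcal D(P)=D(\chi^P\mid\mu^P)$. Since $\mathcal G$ is closed under conditioning, \eqref{eq:ei} applies to the conditional laws given $x^P$. By the chain rule,
\[
\sum_{i\notin P}\big[\mathcal D(P\cup\{i\})-\mathcal D(P)\big]\le C\big[\mathcal D(Q)-\mathcal D(P)\big].
\]
Let $P_u$ contain each point independently with probability $u$, and put $h(u)=\mathcal D(Q)-\E\mathcal D(P_u)$. Differentiating this polynomial gives
\[
-h'(u)=\frac1{1-u}\,\E\sum_{i\notin P_u}\big[\mathcal D(P_u\cup\{i\})-\mathcal D(P_u)\big]\le\frac{C\,h(u)}{1-u}.
\]
Thus $h(u)\ge(1-u)^C\mathcal D(Q)$. Redrawing the complement of a fixed set $P$ produces a law with relative entropy $\mathcal D(P)$. By convexity,
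\[
D(\chi\mathsf M\mid\mu)\le\E\mathcal D(P_{1-\zeta})\le(1-\zeta^C)\mathcal D(Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{Accuracy.} Let $s=\max(n-L,0)$, and keep the discarded states for the purpose of the analysis. At the end of step $n$, define
\[
\mathcal H_n:=\E\,D\big(\mathrm{Law}(x_{s+1},\dots,x_n\mid x_0,\dots,x_s)\,\big|\,\Gamma_{s,n}^{x_s}\big),\qquad\mathcal H_0=0 .
\]
We follow this quantity through step $n$.

If the left end of the window advances, we condition on one more state. The law $\Gamma_{s-1,n-1}^{x_{s-1}}$ conditioned on $x_s$ is $\Gamma_{s,n-1}^{x_s}$. By the chain rule, the expected relative entropy does not increase.

The extension multiplies the law of the window by $\bigotimes_v\nu_n^v$. The density of $\Gamma_{s,n}^{x_s}$ with respect to $\Gamma_{s,n-1}^{x_s}\otimes\bigotimes_v\nu_n^v$ is proportional to $\prod_{v\in W}p^v(x_{n-1},x_n^v)$, so it is at least $e^{-c|W|}$. The relative entropy therefore increases by at most $c|W|$.

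Applying Lemma~\ref{lem:ent} to the $M$ moves, we obtain
\[
\mathcal H_n\le e^{-M\zeta^C}(\mathcal H_{n-1}+c|W|),\qquad\text{and hence}\qquad\mathcal H_n\le\frac{c|W|}{\exp(M\zeta^C)-1}.
\]
By Pinsker's and Jensen's inequalities, $\chi_n$ is within $\sqrt{2\mathcal H_n}$ of a mixture over $x_s$ of the time-$n$ marginals of $\Gamma_{s,n}^{x_s}$. The filter $\tilde\pi_n^W$ is another such mixture. If $s=0$ the two mixtures coincide. Otherwise they are within $c\sqrt{C|W|}\rho^{L-1}$ of each other, by Lemma~\ref{lem:bdry}(a) with $B=W$. This proves the first claim.

Under \eqref{eq:tuning}, each of the two terms is at most $1/(2\sqrt N)$. The particles are independent, so for any function $f$ of $x^K$ with $|f|\le1$,
\[
\E|\hat\pi_n(f)-\tilde\pi_n^W(f)|^2\le\frac1N+\|\chi_n-\tilde\pi_n^W\|^2\le\frac2N .
\]

\emph{Cost.} A component of $R$ with $m$ points is involved in at most $2m$ factors $\delta q^v$, each of which is at least $\delta^2$. It is involved in at most $(\Delta+1)m$ factors $e^{\phi_j-\eta}$, each at least $e^{-\eta}$. Since $\eta(\Delta+1)<1$, the acceptance probability is at least $(\delta^4/e)^m$.

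The adjacency graph has degree at most $\Delta':=\Delta(\Delta+1)$. Counting rooted plane spanning trees shows that a point lies in at most $(4\Delta')^{m-1}$ connected sets of size $m$. The expected number of draws at a given point during one move is therefore at most
\[
\sum_{m\ge1}(4\Delta')^{m-1}\zeta^m(e\delta^{-4})^m=\frac1{4\Delta'}\sum_{m\ge1}(e/6)^m\le\frac1{4\Delta'} .
\]
Each draw entails $O(\Delta)$ evaluations. Choosing $R$ and finding its components takes expected time $O((1+\zeta\Delta')L|W|)$. A move thus has expected cost $O(L|W|)$.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $V$ be the path $\{-b-1,\dots,b+2\}$, with blocks $K=\{v\le0\}$ and $V\setminus K$. Then $d(0,\partial\overline K)=b$. Let $\psi^v$ be the uniform probability on $\{-1,1\}$, and put
\[
p^0(x,z)=1+azx^0(1+x^1),\qquad p^1(x,z)=1+azx^0,\qquad p^v\equiv1\text{ otherwise}.
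\]
Start from $\sigma^0=1$ and $\sigma^1=-1$. As $g^v\equiv1$, the filter is the law of $X_n$. The variables $X_1^0$ and $X_1^1$ are independent, with means $0$ and $a$. Hence
\[
\E X_2^0=0,\qquad\E X_2^0X_2^1=a^2(1+a),\qquad\E X_3^0=a^3(1+a).
\]

Let $m_n=\hat\pi_n^{\rm enl}(x^0)$. Sites $0$ and $1$ are independent under $\hat\pi_n^{\rm enl}$. The predicted mean at site $0$ is therefore at most $2a|m_n|$ in absolute value. Thus $\|m_1\|_2\le N^{-1/2}$ and $\|m_{n+1}\|_2\le2a\|m_n\|_2+N^{-1/2}$. This gives $\|m_3\|_2\le2N^{-1/2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a graph $\mathsf H$ with $|\mathsf H|$ vertices, let
\[
Z_{\mathsf H}(J)=\sum_{x\in\{-1,1\}^{\mathsf H}}\exp\Big(-J\sum_{\{u,w\}\text{ edge}}x^ux^w\Big).
\]
We use the following result of Sly and Sun \cite[Theorem 2 and the strengthening stated after it]{slysun}. If $d\ge3$ and $\tanh J>1/(d-1)$, then there is $c_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm approximates $\log Z_{\mathsf H}(J)$ to within $c_0|\mathsf H|$ on $d$-regular graphs.

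\emph{Step 1: filtering computes partition functions.} Take $r=1$ and a bipartite graph of maximum degree at most $\Delta-1$. Call the sites on its two sides \emph{spins} and \emph{checks}. States lie in $\{-1,1\}$, and $\sigma\equiv1$. Put $a=(1-\varepsilon^2)/(1+\varepsilon^2)$. The probability that site $v$ moves to $z$ is
\[
\tfrac12(1+\lambda zx^v)\ \text{ at a spin},\qquad\tfrac12\big(1+az\,h_v(x)\big)\ \text{ at a check},
\]
where $h_v$ is a $\pm1$-valued function of the spins adjacent to $v$. Let $\psi^v$ be the uniform probability multiplied by $\sqrt{1-\lambda^2}$ at a spin and by $\sqrt{1-a^2}$ at a check. The densities then take the values $\delta^{\pm1}$ and $\varepsilon^{\pm1}$ respectively. So Assumption~\ref{ass} holds, with $q^v=p^v$ at spins and $q^v=1$ at checks.

Observations lie in $\{-1,0,1\}$, with $\varphi^v$ the uniform probability. Let $g^v(z,y)=1+\lambda zy$ at spins and $g^v(z,y)=1+\gamma zy$ at checks, where $0<\gamma<1$. At every spin, observe $-1$ at time $1$ and $0$ afterwards. This cancels the initial condition, so the spins become independent stationary symmetric chains from time $1$.

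Choose a set $\mathcal A$ of \emph{active} pairs $(t,v)$, where $t\ge1$ and $v$ is a check. Observe $Y_{t+1}^v=1$ if $(t,v)\in\mathcal A$, and let all other check observations be $0$. After summing out the check states, the posterior law of the spins is the law of these chains reweighted by
\[
\prod_{(t,v)\in\mathcal A}\big(1+a\gamma h_v(x_t)\big)\ \propto\ \exp\Big(\beta\sum_{(t,v)\in\mathcal A}h_v(x_t)\Big),\qquad\tanh\beta=a\gamma .
\]
Any $\beta$ with $0<\beta<\artanh a=\log(1/\varepsilon)$ can be obtained. Let $Z_{\mathcal A}$ be the expectation of the product under the stationary chains.

Activate the pairs one at a time, in order of time. Activating $(t,v)$ multiplies the expectation by $1+\gamma\pi_{t+1}(x^v)$, where the filter is computed with only the earlier pairs active. Note that $|\pi_{t+1}(x^v)|\le a$. Suppose that these means can be estimated with root mean square error $\xi$. Medians of independent runs, truncated to $[-a,a]$, then estimate all of them to within $2\xi$ with high probability. This gives $\log Z_{\mathcal A}$ to within $2\xi|\mathcal A|/(1-a)$.

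It remains to construct, from $\mathsf H$, an instance of size $O(|\mathsf H|)$ such that
\begin{equation}\label{eq:reduce}
\big|\log Z_{\mathcal A}-\log Z_{\mathsf H}(J)-c_1|\mathsf H|\big|\le c_0|\mathsf H|/2
\end{equation}
for a constant $c_1$ that does not depend on $\mathsf H$. A sufficiently small $\xi$ then contradicts the theorem of Sly and Sun.

\emph{Step 2: case (i).} Put $d=\Delta-1$. The hypothesis says that $a>1/(d-1)$, so we can choose $\gamma$ with $\tanh\beta>1/(d-1)$. Place a spin on each vertex of a $d$-regular graph $\mathsf H$. On each edge $\{u,w\}$ place a check with $h_v=-x^ux^w$, active at time $1$. Then the left side of \eqref{eq:reduce} is zero for $J=\beta$ and a suitable $c_1$.

\emph{Step 3: a gadget for case (ii).} If $\delta=1$, case (ii) follows from case (i), so assume $\lambda>0$. Choose $\beta_0<\theta\delta^2/2$ and $u\in(0,1)$ such that $\beta_1:=(1-u)\beta_0>\delta^2$. For large $\Delta$ we may take $\beta=\beta_0/\Delta$. For a single stationary chain, $T^{-1}\Var(x_1+\dots+x_T)$ tends to $(1+\lambda)/(1-\lambda)=\delta^{-2}$. Fix $T$ such that
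\begin{equation}\label{eq:T}
\beta_1\Var(x_1+\dots+x_T)>T .
\end{equation}

A gadget has $m=\Delta-\lfloor u\Delta\rfloor$ spins. Each pair of them is joined by a check whose function is their product, active at times $1,\dots,T$. Let $\bar x\in[-1,1]^T$ be the average of the $m$ paths. The weight is proportional to $\exp(\beta m^2|\bar x|^2/2)$, and $\beta m\to\beta_1$ as $\Delta\to\infty$. Let $\Lambda(h)=\log\E\exp(\sum_{t\le T}h_tx_t)$ for one chain, and let $\Lambda^*$ be its Legendre transform. By Cram\'er's theorem and Varadhan's lemma, $\bar x$ concentrates near the compact set of maximisers of $\beta_1|z|^2/2-\Lambda^*(z)$.

We claim that every maximiser $z$ has $z_1\ne0$. By Legendre duality, $h=\beta_1z$ maximises $\Lambda(h)-|h|^2/(2\beta_1)$. Hence $z=\nabla\Lambda(h)$, and $h\neq0$ by \eqref{eq:T}. The power series of $e^{\Lambda}$ has nonnegative coefficients, and the coefficient of each $h_sh_t$ is positive. If two coordinates of $h$ had opposite signs, taking absolute values would strictly increase $\Lambda$ without changing $|h|$. So either $h$ or $-h$ is nonnegative. The same power series then shows that $\partial_1\Lambda(h)\ne0$, which proves the claim.

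Fix $k$ such that $J:=ku\beta_0$ satisfies $\tanh J>1/2$. In the gadget, choose $3k$ disjoint groups of spins, each of odd size about $\sqrt\Delta$. With probability tending to one, $|\bar x_1|$ is bounded away from zero. Given $\bar x_1$, each group is a sample without replacement, by exchangeability. Therefore all $3k$ group majorities at time $1$ agree with probability tending to one. By symmetry, their common value is uniform on $\{-1,1\}$.

\emph{Step 4: joining the gadgets.} Let $\mathsf H$ be $3$-regular, and place a gadget at each vertex. For each edge, pair $k$ groups of one gadget with $k$ groups of the other, using every group once. Attach to each pair $\lfloor u\Delta\rfloor$ checks, active at time $1$, whose function is minus the product of the two majorities. For large $\Delta$, every site has at most $\Delta-1$ neighbours. The total coupling along an edge is $J_\Delta=k\lfloor u\Delta\rfloor\beta$, which tends to $J$.

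Up to a constant factor per vertex, $Z_{\mathcal A}$ is the expectation of the weight of these last checks under independent gadgets. As a function of the majorities of one gadget, this weight varies by a factor of at most $e^{6J_\Delta}$. Replace the law of the majorities by its limit, one gadget at a time. Each replacement changes the logarithm of the expectation by $o(1)$ as $\Delta\to\infty$, uniformly in $\mathsf H$. Replacing $J_\Delta$ by $J$ changes it by a further $o(1)|\mathsf H|$. The resulting expectation is $2^{-|\mathsf H|}Z_{\mathsf H}(J)$. Since $c_0$ depends only on $J$, inequality \eqref{eq:reduce} holds for all large $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Use the spins and checks of Step~1 above, with $\lambda=0$, $d=\Delta-2$ and $a=9d^{-3/2}$. Then $1-\varepsilon\le a$. This time take $g^v(z,y)=1+zy/2$ at every site.

The root $o$ is an inactive check with a single spin child, and $h_o$ is the value of that spin. Every spin that is not a leaf has $d$ check children. Each of these checks has $d$ spin children and is active at time $1$. Its function is the value of its parent times the majority of its children. The leaves are spins at a common depth greater than $b$. They all observe the same value $y\in\{-1,1\}$ at time $1$, and all other spin observations are $0$.

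Take $y=1$. Let $m_k$ be the mean at time $1$ of a spin $2k$ levels above the leaves, given the observations in its subtree. Then $m_0=1/2$, and
\[
m_{k+1}=\tanh\big(d\artanh(aF(m_k)/2)\big),
\]
where $F(m)$ is the mean of the majority of $d$ independent signs with mean $m$. If $m\ge2/\sqrt d$, Hoeffding's inequality gives $F(m)\ge1-2e^{-2}>2/3$. Since $d\ge17$, we have $m_0\ge2/\sqrt d$, and by induction
\[
m_{k+1}\ge\tanh(3/\sqrt d)\ge2/\sqrt d .
\]
Hence $\pi_2(x^o)\ge2a/\sqrt d=18/d^2$. For $y=-1$ the sign is reversed.
\end{proof}

\section{Concluding Remarks}

For locally interacting random fields, efficient filtering with a guarantee for all observation sequences is possible when $\log(1/\varepsilon)<\delta^2/(2\Delta+2)$. In this range the Monte Carlo rate is attained uniformly in time, for blocks of any size and at nearly linear cost. For large $\Delta$, it becomes NP-hard beyond twice this interaction strength.

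We have not located the transition inside the interval $1\le\theta\le2$. We also do not know whether the factor $\zeta^{-C}$ in the number of moves can be replaced by a cost per site that is independent of $\Delta$.

\end{document}
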